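# Adjustment for Confounding in Every Basis of a Pre-Trained Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

A pre-trained representation in $\mathbb R^d$ is determined only up to an invertible linear transformation (ILT). One can respond by using an ILT-invariant method, or by using any method that is accurate in every basis. We determine how far apart these requirements are for methods that normalize their embeddings. If the feature distribution gives no mass to hyperplanes, there are three thresholds. A representation can remove confounding in every basis from about $d^{1/3}$ observations. It can support nuisance learning in every basis from about $d^{1/2}$ observations. An invariant method cannot use it before $d$ observations. The lower bounds hold for every such distribution, and all three exponents are attained on curves. We then drop all distributional assumptions and show that any normalized estimator based on $n$ observations is matched by an invariant one based on $O(n\min\{n^2,d^{2/3}\}\log n)$ observations. This is optimal up to the logarithm. In particular, the worst-case cost of invariance over all dimensions is cubic.

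## 1. Introduction

Images and text often carry confounding information. Schulte, Rügamer and Nagler (2025) study estimation of the average treatment effect (ATE) when such data enter through the features of a pre-trained network. They observe that the next layer of the network can undo any ILT of these features. This leads them to favor assumptions that survive ILTs, and to explain the failure of the lasso and of random forests within double machine learning (DML) by a lack of ILT invariance.

**Two Notions of Basis Independence.** Non-identifiability is a reason to want a *guarantee* that holds in every basis. Invariance asks for more, namely the same *output* in every basis. For rotations the distinction is harmless, because a uniformly random rotation makes any method invariant without increasing its worst-case risk. There is no uniform probability distribution on the ILTs. We therefore ask how much a representation can reveal in every basis, and how much of that an invariant method loses.

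**Problem Setup.** We observe $n$ i.i.d. copies of $(Z,T,Y)\sim P$, with representation $Z\in\mathbb R^d$, treatment $T\in\{0,1\}$ and outcome $Y\in\mathbb R$. The nuisance functions are $g(t,z)=\mathbb E[Y\mid T=t,Z=z]$ and $m(z)=\mathbb P(T=1\mid Z=z)$. The target is
$$\operatorname{ATE}(P)=\mathbb E[g(1,Z)-g(0,Z)].$$
For an ILT $Q$, write $QP$ for the law of $(QZ,T,Y)$. It has the same ATE. For an estimator $\delta$ and a loss $\ell$ with values in $[0,1]$, put
$$R(\delta,P)=\mathbb E_P\,\ell(\delta,\operatorname{ATE}(P)),\qquad \bar R(\delta,P)=\sup_Q R(\delta,QP).$$
Estimators may be randomized and may return intervals. The letters $c,C$ denote positive absolute constants.

**Our Contributions.** We establish the first two thresholds in Table 1. The third is classical. We then convert any normalized estimator into an invariant one, for arbitrary laws and with a nearly optimal number of additional unlabeled observations (Theorems 5.1 and 5.2).

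| Task | $Z$ is useless for every law | $Z$ suffices for some law |
|---|---|---|
| ATE estimation in every basis | $n\ll d^{1/3}$ | $n\gg d^{1/3}$ |
| Nuisance learning in every basis | $n\ll d^{1/2}$ | $n\ge d^{1/2}\log^2d$ |
| Either task, by an invariant method | $n<d$ | $n\ge 2d$ |

*Table 1. Thresholds for laws without mass on hyperplanes. The first two rows concern normalized methods.*

## 2. Related Work

The Hunt–Stein theorem shows that invariance has no minimax cost for amenable groups, and Stein showed that it fails for the general linear group (see Eaton & George, 2021). The degeneracy of invariant procedures when the dimension exceeds the sample size is also known (Tyler, 2010; Hoff, 2016). These results do not locate the sample size at which non-invariant methods start to work in every basis. We know of no earlier result that does, or that bounds the cost of invariance independently of $d$. The lower bound of Ng (2004) is of a different kind, since the competing learner is handed a favorable basis.

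Our impossibility results combine radial isotropic position (Tyler, 1987; Forster, 2002) with the near-Gaussianity of random projections (Diaconis & Freedman, 1984). A threshold $d\asymp n^3$ is known for the Gaussian approximation of Wishart matrices (Jiang & Li, 2015; Bubeck et al., 2016). There the data are Gaussian, whereas here they are arbitrary and the basis is random. Diakonikolas et al. (2021) handle mass on subspaces by decomposing a distribution into radially isotropic pieces. We instead use weights given by the time at which a point enters the span of a sample.

Our estimators project and then whiten, as in Lopes et al. (2011). Their analysis uses the small-ball method (Koltchinskii & Mendelson, 2015) and U-statistics of the kind used by Kong & Valiant (2018).

## 3. Properties of Estimators on Representations

### 3.1 Invariant and Scale-Free Estimators

**Definition 3.1.** An estimator is *ILT-invariant* if its output distribution, given the data, is unchanged when one ILT is applied to all representations. It is *scale-free* if this distribution is unchanged when each representation is multiplied by its own positive number. For a learner, the query point counts as one of the representations.

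Any method that begins by normalizing its embeddings to unit length is scale-free.

**Definition 3.2.** A law $P$ is *nondegenerate* if $P(Z\in W)=0$ for every proper linear subspace $W$.

The next lemma collects classical facts (Tyler, 2010; Chakraborty & Chaudhuri, 1996). All proofs are in Appendix A.

**Lemma 3.3 (Threshold for Invariant Methods).** *Let $P$ be nondegenerate.*

1. *An invariant method that sees at most $d$ representations almost surely uses only the treatments and outcomes.*
2. *With $d$ additional unlabeled representations, any $\delta$ can be made invariant with risk at most $\bar R(\delta,P)$. The same holds for learners.*

For example, Schulte et al. (2025, Section 6.3) adjust successfully with $n=500$ and $d=1024$. If those feature vectors are linearly independent, the success must rest on a non-invariant ingredient, such as an $L_2$ penalty.

### 3.2 A Model of Confounding

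Our examples share one mechanism. Let $S\in[-1,1]$ be a function of $Z$ with mean zero and variance $\sigma^2$, and let $m(Z)=1/2+S/4$. Given $T$, draw $S'$ from the conditional law of $S$ given $T$, independently of $Z$. With an independent coin, set $Y=S$ with probability $\lambda\in[1/2,1]$ and $Y=S'$ otherwise. Call this law $P_\lambda$. Since $\mathbb E[S\mid T]=(T-1/2)\sigma^2$,
$$g(t,Z)=\lambda S+(1-\lambda)(t-\tfrac12)\sigma^2,\qquad \operatorname{ATE}(P_\lambda)=(1-\lambda)\sigma^2. \tag{1}$$
The law of $(T,Y)$ does not depend on $\lambda$, so a method that ignores $Z$ learns nothing about the ATE.

Our first example explains the restriction to scale-free methods. The length of an embedding can carry a confounder through every change of basis.

**Proposition 3.4.** *Let $Z=e^SG$, with $S$ a random sign and $G$ independent and uniform on the unit sphere. In model (1), the ATE can be estimated with mean squared error $C/n$, uniformly in $d$, $Q$ and $\lambda$.*

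By Lemma 3.3, invariant methods need more than $d$ observations here. Without normalization, the cost of invariance therefore has no dimension-free bound.

## 4. Estimation in Every Basis

### 4.1 The Cube-Root Threshold for the ATE

**Theorem 4.1.** *For every scale-free estimator $\delta$ there is an estimator $\delta_0$, using only $(T_i,Y_i)_{i\le n}$, such that for all nondegenerate $P$ and all losses,*
$$R(\delta_0,P)\le \bar R(\delta,P)+3\sqrt{n^3/d}.$$

Thus no amount of smoothness, sparsity or manifold structure helps in every basis when $n^3\ll d$. The exponent cannot be improved.

**Theorem 4.2.** *Let $\Theta$ be uniform on $[0,\pi]$, and consider model (1) with*
$$S=\cos\Theta,\qquad Z=\sqrt2\,\big(\cos\Theta,\cos2\Theta,\cos4\Theta,\dots,\cos 2^{d-1}\Theta\big).$$
*For $n\le d$ there is a scale-free estimator with*
$$\sup_{\lambda\in[1/2,1]}\ \sup_Q\ \mathbb E_{QP_\lambda}\big(\widehat{\operatorname{ATE}}-\operatorname{ATE}\big)^2\le C\Big(\frac1n+\frac d{n^3}\Big).$$
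*Every invariant estimator errs by at least $1/8$ with probability at least $1/2$, under $P_{1/2}$ or under $P_1$.*

This representation is nondegenerate and lies on a polynomial arc. Both nuisance functions are affine in every basis. For $\sqrt d\le n\le d$, the parametric rate is attainable uniformly over bases, while all invariant estimators are inconsistent.

The estimator keeps only about $cn$ coordinates and whitens them by Tyler's method. It then correlates the similarity of two representations with a similarity of the two outcomes. Discarding coordinates is its only non-invariant step.

### 4.2 The Square-Root Threshold for Nuisance Functions

The usual conditions for DML include consistent nuisance estimates (Chernozhukov et al., 2018), and these take more data. Below, $\hat f$ is trained on $(QZ_i,T_i,Y_i)_{i\le n}$, and $Z_0$ is an independent copy of $Z$.

**Theorem 4.3.** *For every nondegenerate $P$, every measurable $f:\mathbb R^d\to[-1,1]$ and every scale-free learner,*
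$$\sup_Q\mathbb E\big(\hat f(QZ_0)-f(Z_0)\big)^2\ge\operatorname{Var}f(Z)-\frac{8n}{\sqrt d}.$$

**Theorem 4.4.** *For large $d$ there are nondegenerate laws of the form (1) with $\lambda=1$, with $Z$ supported on finitely many disjoint polynomial arcs, and with $\operatorname{Var}S\to1/12$, such that a scale-free learner using $n=\lceil\sqrt d\log^2d\rceil$ observations satisfies*
$$\sup_Q\mathbb E\big(\hat f(QZ_0)-S_0\big)^2\to0\qquad(d\to\infty).$$

Learning $S$ here amounts to learning both $g$ and $m$. Theorems 4.2 and 4.3 also exhibit a window, $d^{1/3}\ll n\ll d^{1/2}$, in which a scale-free method estimates the ATE in every basis although no such method learns either nuisance function in every basis.

## 5. Invariant Inference for Arbitrary Representations

For nondegenerate laws, $9n^3/\varepsilon^2$ unlabeled observations buy invariance at excess risk $\varepsilon$. One uses Lemma 3.3 if $d\le 9n^3/\varepsilon^2$ and Theorem 4.1 otherwise. This dichotomy breaks down when subspaces of many dimensions carry mass, as they may with repeated texts or sparse activations. Nevertheless, the cubic bound persists.

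**Theorem 5.1 (Dimension-Free Cost of Invariance).** *Put $N_*=n\min\{n^2,d^{2/3}\}$. For every scale-free estimator $\delta$ on $n$ observations and every $\varepsilon\in(0,1)$, there is an ILT-invariant estimator $\delta^*$ that uses these observations and at most*
$$C\varepsilon^{-3}N_*\log(en/\varepsilon)$$
*additional unlabeled representations, such that for every law $P$ and every loss,*
$$R(\delta^*,P)\le\bar R(\delta,P)+\varepsilon.$$

The estimator $\delta^*$ takes the span of a random number of unlabeled points. It writes the labeled points inside this span in a basis drawn from the unlabeled points. It replaces all other representations by noise and calls $\delta$ once. The construction does not depend on the loss, so the coverage and high-probability length guarantees of a confidence interval transfer together.

**Theorem 5.2 (Optimality).** *For all $n,d\ge C$ there are two laws with $|Y|\le1$ and $m\in[1/4,3/4]$, and a number $\Delta>0$, with the following properties under the loss $1\{|\delta-\operatorname{ATE}|\ge\Delta\}$.*

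1. *A scale-free estimator on $n$ observations has $\bar R\le0.1$ under both laws.*
2. *Every invariant estimator on at most $cN_*$ observations has risk at least $0.4$ under one of them, even if all observations are labeled.*

## 6. Discussion

Non-identifiability of a representation does not by itself justify invariant estimators. Even when accuracy is judged in the least favorable basis, invariance can cube the required sample size. For normalized methods this is essentially the worst case, and the cost can be paid in unlabeled data. These findings are compatible with the limit theorems of Schulte et al. (2025), which fix the dimension and the basis.

**Limitations and Future Research.** Theorems 4.4 and 5.1 match their lower bounds only up to logarithms. The constants are not optimized, and we make no empirical claims about current embedding sizes. Our sharp examples use real-valued outcomes that often reveal the confounder exactly. Theorems 4.1, 4.3 and 5.1 also cover binary outcomes, but we do not know whether their exponents are optimal in that case.

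## A. Proofs and Additional Results

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Gaussian vectors and matrices have i.i.d. standard normal entries unless stated otherwise.

### A.1 Proofs of Lemma 3.3 and Proposition 3.4

*Proof of Lemma 3.3.* At most $d$ draws are almost surely linearly independent, so an ILT maps them to $e_1,e_2,\dots$. This proves part 1.

For part 2, let $B$ have the unlabeled points as columns, and apply $\delta$ to $(B^{-1}Z_i,T_i,Y_i)_{i\le n}$. Return a constant if $B$ is singular. This rule is invariant, and its conditional risk given $B$ is $R(\delta,B^{-1}P)$. ∎

*Proof of Proposition 3.4.* Let $q$ be the first row of $Q$. Then $\log|q^\top Z|=S+\log|q^\top G|$, and the second term is independent of $(S,Y)$. Its variance is $\operatorname{Var}\log|G_1|$. This is at most $\operatorname{Var}\log|\xi_1|<\infty$ for a Gaussian vector $\xi$, because $|\xi|$ and $\xi/|\xi|$ are independent. Hence the sample covariance of $Y$ and $\log|q^\top Z|$ has mean squared error $C/n$ for
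$$\operatorname{Cov}(Y,S)=\lambda+(1-\lambda)/4=1-\tfrac34\operatorname{ATE}.\qquad∎$$

### A.2 Auxiliary Results for Erasing a Representation

We use the following existence theorem.

**Proposition A.1** (Tyler, 1987; Dümbgen & Tyler, 2005)**.** *Let $\nu$ be a probability measure on $\mathbb R^r\setminus\{0\}$ with $\nu(W)<\dim(W)/r$ for every nonzero proper subspace $W$. There is a positive definite $B$, unique up to scale, with*
$$\int\frac{(Bx)(Bx)^\top}{|Bx|^2}\,d\nu(x)=\frac Ir.$$

Let $V\subseteq\mathbb R^d$ be a subspace. Call $w$ a *weight for $V$* if $w=0$ on $V$, $w\ge1$ off $V$, and
$$\mathbb E[w(Z)1\{Z\in W\}]\le\dim W-\dim V\quad\text{for all subspaces }W\supseteq V. \tag{2}$$
Put $\kappa=\mathbb E[w(Z)^{-1};\,Z\notin V]$. For a nondegenerate law, $w=d\cdot1\{z\ne0\}$ is a weight for $\{0\}$, with $\kappa=1/d$.

**Lemma A.2.** *Given a weight for $V$, there is a linear map $A$ with kernel $V$ such that $u(z)=Az/|Az|$, extended by zero on $V$, satisfies*
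$$\mathbb E[w(Z)u(Z)u(Z)^\top]\preceq2I,\qquad \mathbb E\big(u(Z)^\top u(Z')\big)^2\le2\kappa,$$
*where $Z'$ is an independent copy of $Z$.*

*Proof.* The case $V=\mathbb R^d$ is trivial. Otherwise identify $\mathbb R^d/V$ with $\mathbb R^r$, and push the measure $w\,dP_Z/(2r)$ to this quotient. By (2), every subspace $W$ gets mass at most $\dim(W)/(2r)$. Complete the measure to a probability measure by adding a multiple of the uniform law on the sphere.

Proposition A.1 applies. Let $A$ be the quotient map followed by $B$. Dropping the added mass gives the first inequality.

Off $V$ we have $1\le\frac12\{w(Z)/w(Z')+w(Z')/w(Z)\}$. By symmetry and the first inequality,
$$\mathbb E\big(u(Z)^\top u(Z')\big)^2\le\mathbb E\Big[\frac{w(Z)}{w(Z')}\big(u(Z)^\top u(Z')\big)^2;\,Z'\notin V\Big]\le2\kappa.\qquad∎$$

Fix an ILT $Q_0$ and an integer $p\ge1$. Let $\Gamma_1\in\mathbb R^{d\times p}$ and $\Gamma_2\in\mathbb R^{p\times r}$ be independent Gaussian matrices, and for $\rho\in\mathbb N$ set
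$$Q_\rho=Q_0+\rho\,\Gamma_1\Gamma_2A.$$

**Lemma A.3.** *The matrix $Q_\rho$ is almost surely invertible and agrees with $Q_0$ on $V$. If $k\le p$ and $u(z_1),\dots,u(z_k)$ are linearly independent, then as $\rho\to\infty$,*
$$\Big(\frac{Q_\rho z_i}{\rho|Az_i|}\Big)_{i\le k}\longrightarrow\big(\Gamma_1\Gamma_2u(z_i)\big)_{i\le k}\quad\text{in total variation.}$$

*Proof.* The determinant of $Q_\rho$ is a polynomial in the Gaussian entries that is nonzero at $\Gamma_1=0$. Agreement on $V$ holds because $V=\ker A$.

The vectors $\Gamma_2u(z_i)$ are almost surely linearly independent. Conditioning on $\Gamma_2$ shows that the right side has a Lebesgue density on $\mathbb R^{dk}$. The left side is its translate by the deterministic vector $(Q_0z_i/(\rho|Az_i|))_i$, which tends to zero. Translation is continuous in $L_1$. ∎

**Proposition A.4.** *Fix $V$, a weight for $V$, an ILT $Q_0$ and an integer $p\ge0$. With independent Gaussian $\xi_i\in\mathbb R^p$, define*
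$$\tilde Z_i=Q_0Z_i\ \text{ if }Z_i\in V,\qquad \tilde Z_i=\Gamma_1\xi_i\ \text{ otherwise},$$
*where $\Gamma_1\xi_i=0$ if $p=0$. Let $k$ count the $i\le n$ with $Z_i\notin V$. If $\delta$ is scale-free, its risk on $(\tilde Z_i,T_i,Y_i)_{i\le n}$ for the target $\operatorname{ATE}(P)$ is at most*
$$\bar R(\delta,P)+\mathbb P(k>p)+2n\sqrt{2p\kappa}.$$

*Proof.* If $p=0$ or $V=\mathbb R^d$, compare directly with $Q_0$. Otherwise condition on the data and suppose $k\le p$. Let $G$ be the Gram matrix of the $k$ nonzero vectors $u(Z_i)$, and let $\eta=\|G-I\|_F$.

The matrix with columns $\Gamma_2u(Z_i)$ has $p$ independent $N(0,G)$ rows. Suppose $\eta\le1/2$. Then $G$ is invertible, and the Kullback–Leibler divergence from the law of a standard Gaussian matrix is
$$\frac p2\sum_x\{x-\log(1+x)\}\le\frac{p\eta^2}2,$$
where $x$ runs over the eigenvalues of $G-I$. By Pinsker's inequality, replacing the vectors $\Gamma_2u(Z_i)$ by the $\xi_i$ costs at most $\sqrt p\,\eta/2$ in total variation.

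Since $\delta$ is scale-free, Lemma A.3 now bounds its conditional risk on the surrogate data by
$$\liminf_{\rho\to\infty}\mathbb E\big[\ell\big(\delta((Q_\rho Z_i,T_i,Y_i)_{i\le n}),\operatorname{ATE}\big)\,\big|\,\text{data}\big]+1\{k>p\}+2\sqrt p\,\eta.$$
The same bound is trivial when $k>p$ or $\eta>1/2$.

Take expectations. Because $Q_\rho$ is independent of the data, Fatou's lemma bounds the first term by $\bar R(\delta,P)$. Lemma A.2 gives $\mathbb E\eta^2\le2n^2\kappa$. ∎

### A.3 Proofs of Theorems 4.1 and 4.3

*Proof of Theorem 4.1.* Let $\delta_0$ apply $\delta$ to $(\Gamma_1\xi_i,T_i,Y_i)_{i\le n}$. Use Proposition A.4 with $V=\{0\}$, $\kappa=1/d$ and $p=n$. ∎

*Proof of Theorem 4.3.* We may assume $n<d$ and clip predictions to $[-1,1]$, so that the loss is at most 4. Take $V=\{0\}$, $p=n+1$ and $u_i=u(Z_i)$ for $0\le i\le n$. These vectors are almost surely linearly independent. By Lemma A.3 and dominated convergence, the worst-case risk is at least the risk when the learner receives $\Gamma_1\Gamma_2u_i$ in place of $QZ_i$.

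Let $b$ be the squared length of the projection of $u_0$ onto $\operatorname{span}(u_1,\dots,u_n)$. Lemma A.2 gives $\mathbb Eb\le2n/d$. Conditionally on the data, the mutual information between $\Gamma_2u_0$ and $(\Gamma_2u_i)_{i\ge1}$ is $-\frac p2\log(1-b)$.

Replacing $\Gamma_2u_0$ by an independent Gaussian vector therefore costs at most $\sqrt{pb}$ in total variation. This follows from Pinsker's inequality if $b\le1/2$, and is trivial otherwise. The expected cost is at most $\sqrt{2n(n+1)/d}\le2n/\sqrt d$. After the replacement, the prediction is independent of $Z_0$, so its risk is at least $\operatorname{Var}f(Z)$. ∎

### A.4 Proof of Theorem 5.1

Let $Z_1',Z_2',\dots$ be i.i.d. unlabeled representations, and put $V_j=\operatorname{span}(Z'_1,\dots,Z'_j)$. For an integer $L\ge N_*$ to be chosen, set
$$a=\min\{1,d/L\},\qquad p=\min\{n,\lfloor2na/\varepsilon\rfloor\}.$$

**The estimator.** Draw $J$ uniformly from $\{L,\dots,2L-1\}$. The vectors $Z'_j\notin V_{j-1}$ with $j\le J$ form an ordered basis of $V_J$. Let $Q_0$ be an ILT sending this basis to $e_1,e_2,\dots$. Define $\delta^*$ by applying $\delta$ to the surrogate data of Proposition A.4 with $V=V_J$.

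A common ILT changes neither membership in $V_J$ nor coordinates in this basis. Hence $\delta^*$ is invariant. It uses fewer than $2L$ unlabeled points and no knowledge of $P$.

**Points outside the span.** The probabilities $\mathbb P(Z\notin V_j)=\mathbb E[\dim V_{j+1}-\dim V_j]$ are nonincreasing in $j$ and sum to at most $d$. Thus $\mathbb P(Z\notin V_L)\le a$ and $\mathbb Ek\le na$. If $p=n$, then $k\le p$. Otherwise Markov's inequality gives $\mathbb P(k>p)\le\varepsilon/2$.

**A weight.** Let $\tau(z)=\inf\{j:z\in V_j\}$, let $\mathcal F_j=\sigma(Z'_1,\dots,Z'_j)$, and define
$$w_j(z)=\mathbb E[(\tau(z)-j)_+\mid\mathcal F_j]=\sum_{i\ge j}\mathbb P(z\notin V_i\mid\mathcal F_j).$$
This function vanishes on $V_j$ and is at least 1 elsewhere. For $W\supseteq V_j$,
$$\int_Ww_j\,dP_Z=\mathbb E\big[\#\{i\ge j:Z'_{i+1}\in W\setminus V_i\}\,\big|\,\mathcal F_j\big]\le\dim W-\dim V_j,$$
because the counted vectors are linearly independent modulo $V_j$. So $w_j$ is finite almost everywhere and is a weight for $V_j$. Let $\kappa_j$ be its value of $\kappa$.

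By conditional Jensen's inequality, with $1/\infty=0$,
$$\mathbb E\kappa_J\le\frac1L\,\mathbb E\sum_{L\le j<\min\{2L,\,\tau(Z)\}}\frac1{\tau(Z)-j}\le\frac{1+\log L}L\,\mathbb P(\tau(Z)>L)\le\frac{a(1+\log L)}L.$$

**Conclusion.** Apply Proposition A.4 conditionally on $J$ and $Z'_1,\dots,Z'_J$, and average. This gives
$$R(\delta^*,P)\le\bar R(\delta,P)+\frac\varepsilon2+4\sqrt{\frac{n^3a^2(1+\log L)}{\varepsilon L}}.$$
We have $n^3a^2\le N_*$. This is immediate if $N_*=n^3$. Otherwise $n^3a^2\le n^3d^2/L^2=N_*^3/L^2\le N_*$.

It therefore suffices that $L\ge64\varepsilon^{-3}N_*(1+\log L)$. Since $N_*\le n^3$, this holds for $L=\lceil C\varepsilon^{-3}N_*\log(en/\varepsilon)\rceil$. ∎

### A.5 An Auxiliary Result on Whitening

Call a random vector $Z$ *regular* if it is nondegenerate and
$$\mathbb EZZ^\top=I,\qquad\operatorname{Var}(Z^\top MZ)\le6\|M\|_F^2\quad\text{for all symmetric }M. \tag{3}$$
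Then $\mathbb E(a^\top Z)^4\le7|a|^4$ for all $a$, and $\mathbb E|Z|^4\le7d^2$.

Let $C\le n\le d$, $h=\lfloor n/2\rfloor$ and $p=\lfloor c_0h\rfloor$, where $c_0$ is a small absolute constant. Let $\zeta_i$ consist of the first $p$ coordinates of the observed vector $QZ_i$. Any $p$ of these are almost surely linearly independent. Proposition A.1 therefore applies to the empirical law of $\zeta_1,\dots,\zeta_h$ and yields a matrix $B$.

For every observation, including those outside the first half, set $v_i=B\zeta_i/|B\zeta_i|$. These vectors are scale-free functions of the data. On the null set where they are undefined, our estimators return zero.

**Lemma A.5.** *Let $Z$ be regular and fix $Q$. With probability at least $1-e^{-cn}$ over the first $h$ observations, the following holds conditionally on them. For independent new pairs $(Z,v)$ and $(Z',v')$, and $H=\mathbb E[vZ^\top]$,*
$$\mathbb E|v-HZ|^2=1-\|H\|_F^2\le\frac Cp,\qquad\|H\|^2\le\frac Cp,\qquad\mathbb E(v^\top v')^4\le\frac C{p^2}.$$

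*Proof.* Write $v=FZ/|FZ|$ with $\|F\|_F=1$. The row space $E$ of $F$ has dimension $p$ and depends only on $Q$. Let $\mathbb P_h$ be the empirical law of $Z_1,\dots,Z_h$.

**The norm of $F$.** The sets $\{z:|a^\top z|>x\}$ with $a\in E$ and $x\ge0$ have VC dimension $O(p)$. If $c_0$ is small, the VC inequality shows that, with probability at least $1-e^{-cn}$, their empirical and true probabilities all differ by at most $0.01$. Work on this event.

For unit $a\in E$, the Paley–Zygmund inequality gives $\mathbb P(|a^\top Z|>1/2)\ge9/112$. Hence $\mathbb P_h(|a^\top Z|>1/2)\ge0.07$.

Next take $a=F^\top\xi$ with $\xi$ Gaussian, so that $\mathbb P_\xi(|a|>2)\le1/4$. If $|Fz|>50$, then $\mathbb P_\xi(|a^\top z|>25)>0.6$, and so $\mathbb P_\xi(|a^\top z|>25,\ |a|\le2)\ge1/3$. Averaging over $\mathbb P_h$ and using Markov's inequality for the true probabilities,
$$\mathbb P_h(|FZ|>50)\le3(4/625+0.01)<0.05.$$

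Now choose unit vectors $a\in E$ and $b$ with $F^\top b=\|F\|a$. At least a fraction $0.02$ of the points satisfy both $|a^\top Z_i|>1/2$ and $|FZ_i|\le50$. The equation defining $B$ gives
$$\frac1p=\frac1h\sum_{i\le h}(b^\top v_i)^2\ge\frac{0.02}{100^2}\|F\|^2.$$

**Moments.** By (3), $\mathbb E|FZ|^2=1$ and $\operatorname{Var}|FZ|^2\le6\|F\|^2\le C/p$. Since $|v-FZ|=\big|1-|FZ|\big|\le\big|1-|FZ|^2\big|$, we get $\mathbb E|v-FZ|^2\le C/p$.

The vector $HZ$ is the $L_2$ projection of $v$ onto linear functions of $Z$. Hence $\mathbb E|v-HZ|^2=1-\|H\|_F^2$ and
$$\mathbb E|v-HZ|^2+\|H-F\|_F^2=\mathbb E|v-FZ|^2\le C/p.$$
This proves the first two claims.

For unit $b$ we have $\mathbb E[(b^\top v)^4;\,|FZ|\ge1/2]\le112\|F\|^4\le C/p^2$. This bounds the contribution to $\mathbb E(v^\top v')^4$ when at least one of $|FZ|,|FZ'|$ is at least $1/2$. By Chebyshev's inequality and independence, both are smaller with probability at most $C/p^2$. ∎

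### A.6 Proof of Theorem 4.2

**Regularity.** We have $Z=\gamma(S)$, where the coordinates of $\gamma$ are multiples of Chebyshev polynomials of distinct degrees. A nonzero polynomial has finitely many roots, so $Z$ is nondegenerate. Orthogonality of cosines gives $\mathbb EZZ^\top=I$. With $k_i=2^{i-1}$,
$$Z^\top MZ-\operatorname{tr}M=\sum_{i,j}M_{ij}\cos((k_i+k_j)\Theta)+\sum_{i\ne j}M_{ij}\cos(|k_i-k_j|\Theta).$$
Each positive frequency occurs at most twice in each sum. Cauchy–Schwarz bounds the variance by $4\|M\|_F^2$.

**The estimator.** Let $\tilde X_i=\gamma(Y_i)$, which has the same law as $Z$. Define
$$U=\frac1{h(h-1)}\sum_{\substack{h<i,j\le2h\\ i\ne j}}(v_i^\top v_j)(\tilde X_i^\top\tilde X_j).$$
Let $\hat\lambda$ be the square root of $U$ after clipping to $[0,1]$. Since $\sigma^2=1/2$, we return $(1-\hat\lambda)/2$. Condition on the first half of the sample and on the event of Lemma A.5.

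**Bias.** We have $\mathbb E[\gamma(S')\mid T]=(2T-1)e_1/(2\sqrt2)$ and $\mathbb E[2T-1\mid Z]=e_1^\top Z/(2\sqrt2)$. Thus $\mathbb E[\tilde X\mid Z]=DZ$, where $D=\lambda I+(1-\lambda)e_1e_1^\top/8$. It follows that
$$\mathbb EU=\|HD\|_F^2=\lambda^2\|H\|_F^2+O(\|H\|^2)=\lambda^2+O(1/p).$$

**Variance.** The conditional mean of a summand given one of its two observations is $v^\top HD\tilde X$. Its second moment is at most $\|HD\|_F^2\le1$. The summand itself has second moment at most
$$\big\{\mathbb E(v^\top v')^4\ \mathbb E(\tilde X^\top\tilde X')^4\big\}^{1/2}\le Cd/p.$$
Hoeffding's variance formula gives $\operatorname{Var}U\le C/h+Cd/(ph^2)$.

Finally, $|\hat\lambda-\lambda|\le2|U-\lambda^2|$, and the exceptional event contributes at most $e^{-cn}$. This proves the upper bound, which is trivial for bounded $n$.

By Lemma 3.3, an invariant estimator has the same law under $P_{1/2}$ and $P_1$. Their ATEs differ by $1/4$, which proves the last claim. ∎

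### A.7 Proof of Theorem 4.4

We build a set of points such that no well-spread linear image confuses more than a few of them. The learner then identifies the query point.

**The point set.** Put $K=d^5$ and $\beta=\sqrt{2d\log(12dK^2)}$. For large $d$ there are $x_1,\dots,x_K\in\{\pm1\}^d$ with the following properties.

- **(a)** Their empirical moments of orders 2 and 4 are within $d^{-2}/2$ of those of the uniform law on the cube.
- **(b)** $|x_a^\top x_b|\le\beta$ for all $a\ne b$.
- **(c)** For every matrix $M$ with $\|M\|\le1$, at most $3d^2$ indices $a$ have $\max_{b\ne a}|x_a^\top Mx_b|>\beta+1$.

Draw the points independently and uniformly. By Hoeffding's inequality, (a) and (b) hold with probability tending to one.

For (c), take a $1/d$-net of the operator-norm unit ball with at most $(3d)^{d^2}$ elements. If (c) fails, then for some $M$ in the net, more than $3d^2$ indices $a$ have a partner $b(a)\ne a$ with $|x_a^\top Mx_{b(a)}|>\beta$. A graph with out-degrees at most one is 3-colorable. So some set $\mathcal J$ of $d^2$ such indices has all its partners outside $\mathcal J$.

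Fix $M$ and $\mathcal J$, and condition on the points outside $\mathcal J$. The events that $a\in\mathcal J$ has a partner outside $\mathcal J$ are independent. Each has probability at most $2Ke^{-\beta^2/(2d)}=1/(6dK)$. Hence (c) fails with probability at most $(3d)^{d^2}K^{d^2}(6dK)^{-d^2}=2^{-d^2}$.

**The law.** Let $\iota$ be uniform on $\{1,\dots,K\}$, and let $\omega$ be independent and uniform on $[0,1/2]$. Set
$$X=x_\iota+d^{-3}(\omega,\omega^2,\dots,\omega^d),\qquad\Sigma=\mathbb EXX^\top,\qquad Z=\Sigma^{-1/2}X,$$
and $S=\{\iota+\omega-\mathbb E(\iota+\omega)\}/K$. The $K$ arcs are disjoint by (b), and each meets any hyperplane in finitely many points. The variables $S$, $(\iota,\omega)$ and $Z$ determine each other, and $\operatorname{Var}S\to1/12$.

By (a), the moments of $X$ of orders 2 and 4 are within $d^{-2}$ of those of the cube. Thus $\|\Sigma-I\|\le1/d$, and for symmetric $M$,
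$$\mathbb E(X^\top MX-\operatorname{tr}M)^2\le2\|M\|_F^2+3d^{-2}\Big(\sum_{i,j}|M_{ij}|\Big)^2\le5\|M\|_F^2.$$
So $Z$ is regular for large $d$. With $z_b=\Sigma^{-1/2}x_b$, we also have $|Z-z_\iota|\le d^{-2}$, $|z_b|\le2\sqrt d$, and $|Z^\top z_b|\le2\beta$ whenever $\iota\ne b$.

**The learner.** Since $Y=S$, the training outcomes reveal $\iota_i$ and the untransformed vectors $Z_i$. Compute $v_0$ from the query as in Section A.5, and form the scores
$$s_b=\frac1h\sum_{h<i\le2h}(v_0^\top v_i)(Z_i^\top z_b)1\{\iota_i\ne b\}.$$
Return the value of $S$ at the start of the arc with the highest score. This learner is scale-free. Work on the event of Lemma A.5. All bounds below are uniform in $Q$.

Condition on the first half and on the query. The summands are i.i.d. and bounded by $2\beta$. Their mean is $v_0^\top Hz_b+O(d/K)$. Their variance is at most $C\beta^2/p$, because
$$\mathbb E(v_0^\top v)^2\le2\|H\|^2+2\,\mathbb E|v-HZ|^2\le C/p.$$
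Since $p\asymp h\asymp\sqrt d\log^2d$, Bernstein's inequality and a union bound give
$$\max_b|s_b-v_0^\top Hz_b|=O_P\Big(\frac{\beta\log K}h+\frac dK\Big)=o_P(1).$$

By Lemma A.5, $r_0=v_0-Hz_{\iota_0}$ satisfies $|r_0|=O_P(p^{-1/2})$. Thus $v_0^\top Hz_{\iota_0}=1-o_P(1)$. For $b\ne\iota_0$,
$$|v_0^\top Hz_b|\le|z_{\iota_0}^\top H^\top Hz_b|+2\sqrt d\,\|H\|\,|r_0|.$$
The last term is $O_P(\sqrt d/p)$. For the first, apply (c) to a multiple of $\Sigma^{-1/2}H^\top H\Sigma^{-1/2}$. This matrix has norm at most $C/p$ and is independent of the query. With probability at least $1-3d^2/K$, the first term is therefore at most $C\beta/p=o(1)$ for all $b\ne\iota_0$.

So the correct arc is selected with probability tending to one. On that event the error is at most $1/K$, and it is always bounded. ∎

### A.8 Proof of Theorem 5.2

Choose a large constant $C_1$ and then a small constant $c_1$. Put
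$$d'=\min\{d,\lfloor c_1n^3\rfloor\},\qquad n'=\lceil C_1d'^{1/3}\rceil,\qquad\alpha=2n'/n.$$
For large $n$ and $d$ we have $\alpha\le1$ and $n'\le d'$.

With probability $\alpha$, draw an observation from the model of Theorem 4.2 in $\mathbb R^{d'}\times\{0\}$. Otherwise set $Z=0$ and $Y=0$, and let $T$ be a fair coin. The choices $\lambda=1/2$ and $\lambda=1$ give two laws with ATEs $\alpha/4$ and $0$. Take $\Delta=\alpha/8$.

**Part 1.** By Chebyshev's inequality, at least $n'$ representations are nonzero with probability at least $1-2/n'$. Return zero if this fails. Otherwise multiply the first $n'$ of them by one Gaussian $d'\times d$ matrix. Its composition with $Q$ is almost surely invertible on $\mathbb R^{d'}\times\{0\}$.

Apply the estimator of Theorem 4.2 and multiply the result by $\alpha$. This rule is scale-free. Its risk is at most
$$\frac2{n'}+64C\Big(\frac1{n'}+\frac1{C_1^3}\Big)\le0.1.$$

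**Part 2.** Suppose there are $N\le d'/(5\alpha)$ observations. By Markov's inequality, with probability at least $0.8$ at most $d'$ of them have $Z_i\ne0$. These vectors are then almost surely linearly independent. On this event, an invariant estimator depends only on $(T_i,Y_i,1\{Z_i=0\})_{i\le N}$.

These variables determine the event, and their law is the same for both values of $\lambda$. No number is strictly within $\Delta$ of both ATEs, so the two risks sum to at least $0.8$. Finally,
$$\frac{d'}{5\alpha}=\frac{nd'}{10n'}\ge c\,n\min\{n^2,d^{2/3}\}.\qquad∎$$
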